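# Minimax Regret for Conditional Coverage in Online Conformal Prediction with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns a scoring model into a predictor of label sets that contain the true label with a prescribed probability $\alpha$. Ge, Bastani and Bastani calibrate such sets online under semi-bandit feedback, where a label is revealed only when the set contains it. Their algorithm learns a single threshold, never undercovers with probability $1-2/T$, and has regret $O(\sqrt{T\log T})$. Its coverage holds on average over inputs. We strengthen the guarantee to *conditional coverage at every context and every step*, when the ideal threshold is a function of the context from an arbitrary known class. No density or smoothness assumption is made. We show that the minimax regret is determined by the one-sided star number $d$ of the class. For $\alpha\ge1/2$, finite $d$ and large $T$, it is $\Theta(\sqrt{(1-\alpha)\,d\,T\log T})$ with universal constants. For infinite $d$ it is linear. The single-threshold problem has $d=1$.

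## 1 Introduction

A prediction set tells a user which labels remain plausible for an input. Conformal prediction (Vovk et al., 2005) builds the set $C(x)$ by thresholding the scores of a blackbox model, and calibrates the threshold so that $\mathbb P[y^*\in C(x)]\ge\alpha$. Ge et al. (2025) study how to calibrate during deployment, when the true label is seen only if it was offered to the user. Their main theorem gives regret $O(K\sqrt{T\log T})$ for $K$-Lipschitz losses. It also ensures, with probability $1-2/T$, that the threshold never exceeds the ideal one.

A single threshold can serve users very unequally. In document retrieval, it may cover common queries almost always and specialized queries rarely. Given a context $z$ that describes the query, one would like

$$\mathbb P[y_t^*\in C_t\mid z_t,\ \text{past}]\ge\alpha\qquad\text{at every step } t .$$

For general contexts, nontrivial guarantees of this kind require a model (Vovk, 2012; Lei & Wasserman, 2014). We assume only that the conditional quantile of the score belongs to a known class $\mathcal H$. When there is one context, this reduces to the assumption of Ge et al.

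The difficulty is that an accurate estimate need not be safe. A safe threshold must lie below every hypothesis that is still plausible, and different hypotheses dip in different places. The usual way to control their lower envelope multiplies the estimation error $\sqrt{d/n}$ by a further factor $d$, which leads to regret of order $d^{3/2}\sqrt T$. We show that this factor can be avoided for every class.

**Contributions.** Let $d$ be the one-sided star number of $\mathcal H$. We give an algorithm that, with probability $1-\delta$, covers conditionally at all contexts and steps and has regret

$$O\Big(K\sqrt{(1-\alpha)\,d\,T\,\big(\log(1/\delta)+\log^7(2d)\big)}\Big)$$

plus a term that is polylogarithmic in $T$ (Theorem 3.1). We also prove, for every class and $\alpha\ge 1/2$, a lower bound of order $K\min\{(1-\alpha)T,\sqrt{(1-\alpha)dT\log(1/\delta)}\}$ that holds even with full feedback (Theorem 3.2). Thus the theorem of Ge et al. extends exactly to the classes with $d<\infty$, and semi-bandit feedback does not change the minimax rate. The result is statistical: the algorithm solves a large finite-dimensional game, and we neither claim computational efficiency nor optimize constants.

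**Related work.** The closest work is Ge et al. (2025). From it we take the protocol, the loss, and the idea of only raising the threshold while recording a censored score as the threshold itself. For a single threshold, Howard & Ramdas (2022), Hultberg et al. (2026) and Scharfstein & Kuchibhotla (2026) give time-uniform guarantees. The first two are variance-sensitive, so the gain of $\sqrt{1-\alpha}$ in that special case is not our main claim. Yang et al. (2026) treat adversarial semi-bandit feedback with long-run coverage, and Liu (2026) constrains the realized number of errors under full feedback. These guarantees are not conditional on the context. Bastani et al. (2022) control time-averaged coverage on groups. Chatterjee & Sen (2021) and Dümbgen & Lüthi (2022) construct confidence bands for isotonic quantiles, and bound their width under growth conditions on the conditional distribution.

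The star number is due to Hanneke & Yang (2015). Its one-sided version is tied to intersection closures and to noiseless learning with one-sided error (Natarajan, 1987; Helmbold et al., 1990; Kivinen, 1995; Hanneke, 2024), and Lemma 4.1 restates facts from that literature. The disagreement argument mentioned above is standard in selective classification (Wiener & El-Yaniv, 2015).

Our proof borrows several tools:

- Minimax duality followed by an information-theoretic Bayesian analysis (Russo & Van Roy, 2016; Bubeck et al., 2015).
- Conditioning on a random number of observations (Montanari, 2008), and conditioning on a bad event to obtain a tail bound (Marton, 1986).
- Chaining of mutual information (Asadi et al., 2018).
- A minimum-distance pilot estimate (Yatracos, 1985), and a version space that tolerates a few wrong labels (Balcan et al., 2022).

The use of random unions in Lemma 4.2 is inspired by Alweiss et al. (2021) and Gilmer (2022). To our knowledge, that lemma, the halving argument of Lemma 4.5, and the resulting minimax rate are new.

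## 2 Problem Formulation

We are given a scoring function $f:\mathcal X\times\mathcal Y\to\mathbb R$ and a map that assigns to each input a context in $\mathcal Z$. Examples $(x_t,y_t^*)$ are i.i.d. Let $z_t$ be the context of $x_t$, let $s_t=f(x_t,y_t^*)$, and let $P$ be the law of the *point* $(z_t,s_t)$. Write

$$q=1-\alpha\in(0,1),\qquad G_z(a)=P[s\le a\mid z].$$

Before step $t$, the learner chooses a function $\tau_t:\mathcal Z\to[-\infty,\infty)$. It then sees $x_t$ and outputs

$$C_t=\{y\in\mathcal Y: f(x_t,y)>\tau_t(z_t)\}.$$

The label is revealed only when it belongs to $C_t$. In either case the learner can compute $\max\{s_t,\tau_t(z_t)\}$. The conditional miscoverage at context $z$ is $G_z(\tau_t(z))$.

**Assumption 2.1.** A class $\mathcal H$ of functions $\mathcal Z\to\mathbb R$ is known, and some $\tau^*\in\mathcal H$ satisfies $G_z(\tau^*(z))=q$ almost surely.

Our safety requirement is $\tau_t\le\tau^*$ everywhere on $\mathcal Z$. It implies that $C_t$ contains the ideal set and has conditional coverage at least $\alpha$.

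**Assumption 2.2.** The loss is $\phi(\tau)=\mathbb E_z[\psi(G_z(\tau(z)))]$, where $\psi$ is $K$-Lipschitz.

We measure regret along the realized path:

$$R_T=\sum_{t=1}^T|\phi(\tau_t)-\phi(\tau^*)|.$$

If $\mathcal Z$ is a single point and $\mathcal H=\mathbb R$, these are Assumptions 2.3 and 2.1 of Ge et al., and their regret is at most $\mathbb ER_T$.

For a function $g$, let $U_g=\{(z,a)\in\mathcal Z\times\mathbb R:a\le g(z)\}$, and define $\Delta(g)=P(U_{\tau^*}\setminus U_g)$. Then

$$g\le\tau^*\quad\Longrightarrow\quad|\phi(g)-\phi(\tau^*)|\le K\Delta(g).\tag{1}$$

**Definition 2.3.** A finite set $S\subseteq\mathcal Z\times\mathbb R$ is *feasible* if $S\subseteq U_h$ for some $h\in\mathcal H$. A feasible set is a *star* if every $p\in S$ has a *witness* $h_p\in\mathcal H$ with $S\setminus U_{h_p}=\{p\}$. The *one-sided star number* $d$ is the supremum of the sizes of stars.

We assume $|\mathcal H|\ge2$, so that $d\ge1$. Three examples illustrate the definition.

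- *Overlapping groups.* Suppose $\mathcal H$ consists of minima $\min_{j\le k}h_j$, where each $h_j$ ranges over a pointwise totally ordered family. Then $d\le k$, because two points of a star cannot be cut off by the same family. Constants have $d=1$. Another instance has $k$ overlapping groups, each with its own threshold, where a context receives the lowest threshold among its groups. Calibrating each intersection of groups separately could require $2^k-1$ thresholds.
- *Sparse exceptions.* Suppose an unknown default threshold is raised at no more than $k$ unknown contexts. Then $d\le k+1$ however large $\mathcal Z$ is, because the witness of the lowest point of a star must be raised at all the other points.
- *Affine thresholds.* For affine functions on $[0,1]$ we have $d=\infty$. Points on a strictly concave curve form a star, with slightly lowered tangents as witnesses.

Let $\overline{\mathcal H}$ be the set of pointwise infima of nonempty subfamilies of $\mathcal H$. The *envelope* of a feasible set is

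$$\operatorname{env}(S)=\inf\{h\in\mathcal H:S\subseteq U_h\}\in\overline{\mathcal H},$$

and it satisfies $S\subseteq U_{\operatorname{env}(S)}$. We impose on $\overline{\mathcal H}$ the customary measurability conditions of VC theory. Throughout, $C$, $c$, $O(\cdot)$ and $\lesssim$ involve only universal constants.

## 3 Algorithm

Algorithm 1 runs in epochs of doubling length. If we knew which sample points lie in $U_{\tau^*}$, their envelope would be a safe and accurate threshold. These labels are not observed, so the algorithm guesses them. It then forms an envelope that tolerates $r$ wrongly accepted points. That envelope is safe, and we will see that it loses at most $2rd$ correctly accepted points. A wrong acceptance is therefore about $d$ times as costly as a wrong rejection, and the algorithm guesses with the minimax rule for this asymmetric cost.

Let $m_T$ be the index of the epoch containing step $T$, and let $\hat P_i$ be the empirical measure of the sample $S_i$.

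> **Algorithm 1: Envelope Prediction Sets**
>
> **Input:** $T,\alpha,\delta,\mathcal H$. Set $\tau\leftarrow-\infty$.
>
> **For** $m=0,1,\dots,m_T$:
>
> 1. Set $n\leftarrow2^m$ and $\Lambda\leftarrow\log(5\cdot2^{m_T-m}/\delta)$.
> 2. Play $\tau$ for $3n$ steps, halting after step $T$. Split the recorded points $(z_t,\max\{s_t,\tau(z_t)\})$ into samples $S_1,S_2,S_3$ of size $n$. Write $S_3=(p_1,\dots,p_n)$.
> 3. Set $\mathcal F\leftarrow\{\operatorname{env}(S):S\subseteq S_1\text{ feasible}\}$.
> 4. Let $\tilde h$ minimize (2) over $\mathcal F$, and set $B\leftarrow U_{\tilde h}\setminus U_\tau$.
> 5. Compute $v$ and a minimizing rule $\sigma$ in (5). Set $\hat A\leftarrow\{i:p_i\in B,\ \sigma_i\ge1/2\}$.
> 6. Set $\rho\leftarrow v+\hat P_3(B)/100$ and $r\leftarrow\lfloor2n\rho/d\rfloor$.
> 7. Let $\hat g$ be the infimum of all $h\in\mathcal H$ with $|\{i\in\hat A:p_i\notin U_h\}|\le r$, or $-\infty$ if there is none. Set $\tau\leftarrow\max\{\tau,\hat g\}$.

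We now define the quantities used in steps 4 and 5. Let $\operatorname{sgn}_{g,h}(z)=\mathbb 1(g(z)>h(z))-\mathbb 1(g(z)<h(z))$. The pilot criterion is

$$\Gamma(h)=\max_{g\in\mathcal F}\hat P_2\big[\operatorname{sgn}_{g,h}(z)\,\big(q-\mathbb 1(s\le h(z))\big)\big].\tag{2}$$

The labeling game is played on a finite space. Two contexts have the same *type* if the numbers $-\infty$, $\tau(z)$ and $(g(z))_{g\in\mathcal F}$ are ordered in the same way at both, including ties. Two points have the same type if their contexts do and they belong to the same sets $U_g$, for $g\in\mathcal F\cup\{\tau\}$. Choose one context of each type and, over it, one point of each type. This gives a finite set $\Omega$. In the game, each point is replaced by its representative in $\Omega$, which preserves all these comparisons and membership in $B$.

Define

$$\chi=\frac{d\log(2n)+\Lambda}{n},\qquad\varepsilon=\sqrt{\frac{qd\,(\Lambda+\log^7(2d))}{n}}+d\chi .$$

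A *scenario* is a triple $\theta=(\tilde P,h,Q)$, where $\tilde P$ is a law on $\Omega$, $h\in\mathcal F$, and $Q$ is an exchangeable law on $\Omega^n$, such that

$$\tilde P[s\le h(z)\mid z]\le q,\qquad\tilde P(U_h)\ge q-C_0\chi,\qquad\mathrm{KL}(Q\,\|\,\tilde P^n)\le\Lambda.\tag{3}$$

Here $C_0$ is the universal constant in (F2) below. Allowing $Q\ne\tilde P^n$ will turn a bound in expectation into a bound with high probability.

A *rule* is a map $\sigma:\Omega^n\to[0,1]$ that is symmetric in its first $n-1$ arguments. Let $\sigma_i$ be its value when $p_i$ is placed last. Define

$$\mathcal L(\sigma,h)=\frac1n\sum_{i=1}^n\mathbb 1(p_i\in B)\Big[(1-\sigma_i)\mathbb 1(p_i\in U_h)+d\,\sigma_i\mathbb 1(p_i\notin U_h)-\frac1{100}\Big],\tag{4}$$

$$v=\max\Big\{0,\ \min_\sigma\sup_\theta\mathbb E_Q\,\mathcal L(\sigma,h)\Big\}.\tag{5}$$

The minimum exists because the rules form a compact set and the supremum is lower semicontinuous. An empty supremum is $-\infty$.

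**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, with $d<\infty$, $T\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies $\tau_t(z)\le\tau^*(z)$ for all $t\le T$ and all $z\in\mathcal Z$, and*

$$R_T\le CK\Big(\sqrt{(1-\alpha)\,d\,T\big(\log(1/\delta)+\log^7(2d)\big)}+d^2\log^2T+d\log T\log(1/\delta)\Big).$$

*The same bound plus $K\delta T$ holds for $\mathbb ER_T$.*

The lower bound applies to each class individually. It requires coverage only at the contexts that actually arrive.

**Theorem 3.2.** *Let $\mathcal H$ be any class with $1\le d\le\infty$, and let $\alpha\ge1/2$, $\delta\le2^{-8}$ and $T\ge16$. Take $\mathcal X=\mathcal Z$, $\mathcal Y=\mathbb R$, $f(x,y)=y$ and $\psi(u)=K|u-q|$. Suppose that a learner, possibly randomized and with full feedback, satisfies*

$$\mathbb P\big[G_{z_t}(\tau_t(z_t))\le q\text{ for all }t\le T\big]\ge1-\delta$$

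*whenever Assumption 2.1 holds. Then for some such distribution, with probability at least $1/2$,*

$$R_T\ge cK\min\Big\{(1-\alpha)T,\ \sqrt{(1-\alpha)\,d\,T\log(1/\delta)}\Big\}.$$

Take $\delta=2/T$, as Ge et al. do, with $\alpha\ge1/2$ and $T\ge512$. Once $(1-\alpha)T\ge d^3\log^3T$, the two bounds agree within a factor $O(\log^3(2d))$. If also $\log T\ge\log^7(2d)$, the minimax expected regret is

$$\Theta\big(K\sqrt{(1-\alpha)\,d\,T\log T}\big)$$

with universal constants. If $d=\infty$, no safe learner improves by more than a constant factor, in the worst case, on always returning $\mathcal Y$. This already happens for affine thresholds in one variable.

## 4 Proof of Theorem 3.1

We use four standard facts.

**(F1)** (Haussler, 1995.) Let $\eta\in(0,1]$. A family of subsets of $[N]$ with VC dimension at most $d$ has a net of Hamming radius $\eta N$ and size at most $e(d+1)(2e/\eta)^d$.

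**(F2)** (Relative VC bounds; Boucheron et al., 2005, Theorem 5.1.) Suppose a class of sets has at most $3(N+1)^d$ traces on any $N$ points, and let $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$, the empirical measure $\hat P$ of $n$ i.i.d. points satisfies $P(E)\le2\hat P(E)+C_0\chi$ and $\hat P(E)\le2P(E)+C_0\chi$ for every $E$ in the class.

**(F3)** (Bousquet, 2002.) Let $\Xi=\max_F\sum_{i\le n}F(p_i)$, where the $p_i$ are i.i.d. and $F$ ranges over finitely many centered functions with $|F|\le1$ and variance at most $q$. With probability at least $1-e^{-\Lambda}$, we have $\Xi\le\mathbb E\Xi+\sqrt{2\Lambda(nq+2\mathbb E\Xi)}+\Lambda/3$.

**(F4)** Let $\iota=\mathrm{KL}(\nu\|\mu)$ and $0\le F\le1$. Squared Hellinger distance is at most $\iota$, so $|\sqrt{\nu F}-\sqrt{\mu F}|\le\sqrt\iota$. Hence

$$\nu F\le2\mu F+2\iota,\qquad\mu F\le2\nu F+2\iota,\qquad|\nu F-\mu F|\le2\sqrt{\iota\,\mu F}+\iota.$$

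We begin with the combinatorial consequences of a finite star number.

**Lemma 4.1.**

*(a) The class $\{U_g:g\in\overline{\mathcal H}\}$ has VC dimension at most $d$.*

*(b) $|\mathcal F|\le(n+1)^d$.*

*(c) Fix contexts $z_1,\dots,z_N$ and levels $a_i\in[-\infty,\infty)$, and let $g$ range over minima of nonempty subsets of $\mathcal F$. The sets $\{i:g(z_i)\le a_i\}$ form a union-closed family of VC dimension at most $d$. So do the sets $\{i:g(z_i)<a_i\}$.*

*Proof.* (a) A shattered set $S$ is feasible. For $p=(z,a)\in S$, choose $g$ with $S\setminus U_g=\{p\}$. Since $g(z)<a$, some $h$ in the family defining $g$ has $h(z)<a$. As $h\ge g$, it is a witness for $p$. Thus $S$ is a star.

(b) Deleting a point that has no witness leaves the envelope unchanged. Repeating this shows that every envelope is the envelope of a subset of size at most $d$.

(c) Unions correspond to minima. For the strict inequality, indices with $a_i=-\infty$ belong to no set, and (a) applies to the others. Only finitely many values $g(z_i)$ occur, so each weak inequality is equivalent to a strict one at a higher level. ∎

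The next lemma is the source of the optimal dependence on $d$. A random set that contains each index with probability at most $1/k$ has expected size at most $N/k$, which by itself suggests a saving of $\sqrt k$ in its correlation with noise. Closure under unions improves the saving to nearly $k$.

**Lemma 4.2.** *Let $k\ge1$ be an integer, and let $\mathcal C$ be a family of subsets of $[N]$ with VC dimension at most $d$. Let $(A,\xi)$ be a random pair with finitely many values, where $A\subseteq[N]$ may depend arbitrarily on $\xi\in\mathbb R^N$. Suppose that:*

1. *every union of $k$ possible values of $A$ belongs to $\mathcal C$;*
2. *$\mathbb P[i\in A]\le1/k$ for every $i$;*
3. *$\xi_1,\dots,\xi_N$ are martingale differences with $|\xi_i|\le1$ and conditional variances at most $q$.*

*Then*

$$k\,\mathbb E\sum_{i\in A}\xi_i\lesssim\log(2k)\sqrt{qdN}+d\log^2(2k)\log(2N).$$

*Proof.* Let $L=\lceil3\log(2k)\rceil\ge3$. For each $l\le L$, let $W_l$ be the union of $A$ with $k-1$ fresh independent copies of $A$. Put $V=\bigcap_lW_l$. The probability $\gamma_i$ that each of the $L$ groups of fresh copies covers $i$ satisfies $\gamma_i\le(1-1/e)^L\le1/(2k)$. Moreover,

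$$\mathbb P[i\in V\mid A,\xi]=\gamma_i+(1-\gamma_i)\mathbb 1(i\in A).$$

The variables $\xi_i'=\xi_i/(2-2\gamma_i)$ also satisfy condition 3. Since they are centered,

$$\mathbb E\sum_{i\in A}\xi_i=2\,\mathbb E\langle\mathbb 1_V,\xi'\rangle,\qquad\mathbb E|V|\le\frac{3N}{2k}.\tag{6}$$

For fixed $u\in\{-1,0,1\}^N$ and $\lambda\in(0,1]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp(\lambda\langle u,\xi'\rangle-\lambda^2q\|u\|_1)\le1$. For random $u$, the Donsker–Varadhan inequality therefore bounds the expectation of the exponent by the mutual information $I(u;\xi)$. Optimizing over $\lambda$ yields

$$\mathbb E\langle u,\xi'\rangle\le2\sqrt{q\,I(u;\xi)\,\mathbb E\|u\|_1}+2I(u;\xi).\tag{7}$$

Let $\eta_r=(2kL)^{-2^r}$ for $r\ge0$, and let $R$ be the first index with $\eta_R<1/N$. Then $2^R\lesssim\log(2N)$. By (F1), there is a projection $\Pi_r$ from $\mathcal C$ to a net of radius $\eta_rN$ and log-cardinality $O(dL2^r)$. Put $V_r=\bigcap_l\Pi_r(W_l)$. We have $V_R=V$ and

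$$|V_r\triangle V|\le L\eta_rN\le4^{-r}N/(2k).$$

Thus $\mathbb 1_V=\sum_{r=0}^Ru_r$, where $u_0=\mathbb 1_{V_0}$ and $u_r=\mathbb 1_{V_r}-\mathbb 1_{V_{r-1}}$. These vectors satisfy $\mathbb E\|u_r\|_1\le4^{1-r}N/k$.

The vector $u_r$ is determined by the variables $X_l=(\Pi_r(W_l),\Pi_{r-1}(W_l))$ for $l\le L$, with the second coordinate omitted when $r=0$. Each $X_l$ is a symmetric function of $k$ i.i.d. sets $A_1=A,A_2,\dots,A_k$. By their independence,

$$k\,I(X_l;A)=\sum_{j=1}^kI(X_l;A_j)\le I(X_l;A_1,\dots,A_k)\le H(X_l)\lesssim dL2^r.$$

Given $A$, the $X_l$ are independent of each other and of $\xi$. Hence

$$I(u_r;\xi)\le I(X_1,\dots,X_L;A)\le\sum_lI(X_l;A)\lesssim dL^22^r/k.$$

Now (7) gives $k\,\mathbb E\langle u_r,\xi'\rangle\lesssim2^{-r/2}L\sqrt{qdN}+dL^22^r$. Sum over $r\le R$ and use (6). ∎

To bound the value of the game, we study its Bayesian version. Fix a finitely supported prior on scenarios. Draw $\theta=(\tilde P,h,Q)$ from it, and then draw $(p_1,\dots,p_n)\sim Q$. Write $p_i=(z_i,s_i)$ and $(z,s)=p_n$. Let $\mathcal G_t$ be generated by all $n$ contexts and the first $t$ scores. For $0\le j\le J$, where $J=\lceil\log_2(400d)\rceil$, set

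$$w_j=\min\{(J+1-j)^2,\ J+1\},\qquad n_j=\lceil n/(3w_j)\rceil.$$

Note that $\sum_j1/w_j\le\pi^2/6+1<3$.

Define random *checkpoints* $t_j$ by setting $t_{-1}=0$ and drawing $t_j-t_{j-1}$ uniformly from $\{0,\dots,n_j-1\}$, independently of everything else. Then $t_J<n$, and $\mathbb P[t_j=t]\le1/n_j$ for every $t$. Let $\mathbb E_j$ denote conditioning on the checkpoints and $\mathcal G_{t_j}$. Let $\mu_j$ be the corresponding posterior law of $h$, and let $\nu_j$ be the posterior when $s$ is revealed too. Finally, let

$$\zeta_j=\mathbb E_j[\mathbb 1(s\le h(z))\mid\theta]-q.$$

At a random checkpoint, the last score says little about $h$, and $h$ is nearly a conditional quantile.

**Lemma 4.3.** *(a) The divergence $\iota_j=\mathrm{KL}(\nu_j\|\mu_j)$ satisfies $\mathbb E\iota_j\le3w_j\chi$.*

*(b) Every random variable $F\in[0,1]$ satisfies*

$$\mathbb E[F|\zeta_j|]\lesssim\sqrt{\mathbb E[F^2]\,w_jq\Lambda/n}+w_j\chi.$$

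*Proof.* (a) Exchangeability gives $I(h;s_n\mid\mathcal G_t)=I(h;s_{t+1}\mid\mathcal G_t)$ for $t<n$. By the chain rule and Lemma 4.1(b), these terms sum to at most $\log|\mathcal F|\le n\chi$. Thus $\mathbb E\iota_j\le n\chi/n_j$.

(b) Let $\iota_j'$ be the divergence from $\tilde P(\cdot\mid z)$ of the conditional law of $s$ given $\theta$, the checkpoints and $\mathcal G_{t_j}$. The same argument, with the chain rule applied to $\mathrm{KL}(Q\|\tilde P^n)$, gives $\mathbb E\iota_j'\le\Lambda/n_j$. Put $\beta=q-\tilde P[s\le h(z)\mid z]\in[0,q]$. By (F4),

$$|\zeta_j|\le\beta+2\sqrt{q\iota_j'}+\iota_j'.$$

The mean of $\beta$ under $\tilde P$ is at most $C_0\chi$ by (3). Since $\tilde P^n$ is a product measure, each marginal of $Q$ has divergence at most $\Lambda/n$ from $\tilde P$. Hence $\mathbb E\beta\lesssim\chi$ by (F4). Multiply the display by $F$ and apply Cauchy–Schwarz to the middle term. ∎

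We next show that a level which retains posterior mass between two checkpoints cannot be very conservative.

**Lemma 4.4.** *Let $1\le j\le J$ and $k=2^{j-1}$. Let the level $a\in[-\infty,\infty)$ be a fixed function of $(\mu_{j-1},z)$. Call it active if $\mu_{j-1}\{g:g(z)\le a\}\le1/k$. Then*

$$k\,\mathbb E\big[\mathbb 1_{\rm act}\;\mu_j\{g:g(z)\le a\}\;\mathbb 1(a<s\le h(z))\big]\lesssim\kappa_j,$$

*where*

$$\kappa_j=J^{3/2}\sqrt{qd/n}+J^3\chi+\sqrt{2^jw_jq\Lambda/n}+2^jw_j\chi.$$

*Proof.* Let $X=\mathbb 1(s\le h(z))$, $Y=\mathbb 1(s\le a)$ and $Z=\mathbb 1(h(z)\le a)$. Write $\bar Y=\mathbb E_jY$, $\bar Z=\mathbb E_jZ$ and

$$u=\mathbb E_j[\mathbb 1(a<s\le h(z))]=\mathbb E_j[(1-Z)(X-Y)].$$

We must bound $k\,\mathbb E[\mathbb 1_{\rm act}\bar Zu]$. Define $\omega=1$ if $\bar Y\le q$, and $\omega=\bar Zq/\bar Y$ otherwise. In both cases $0\le\omega\le1$ and $\omega^2\bar Y\le q$. We claim that

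$$\bar Zu\le\omega\,\mathbb E_j[Z(Y-\bar Y)]+\mathbb E_j\big[|Z-\bar Z|\,|\zeta_j|\big].\tag{8}$$

Suppose first that $\bar Y\le q$. Since $Y\ge X$ when $Z=1$, we have $(Z-\bar Z)(Y-X)\ge\bar Z(1-Z)(X-Y)$. Taking conditional expectations gives

$$\bar Zu\le\mathbb E_j[Z(Y-\bar Y)]-\mathbb E_j[(Z-\bar Z)\zeta_j],$$

which implies (8). If instead $\bar Y>q$, then

$$\frac q{\bar Y}\,\mathbb E_j[Z(Y-\bar Y)]=q(1-\bar Z)-\frac q{\bar Y}\,\mathbb E_j[(1-Z)Y]\ge\mathbb E_j[(1-Z)(q-Y)]=u-\mathbb E_j[(1-Z)\zeta_j].$$

Multiplying by $\bar Z$ and using $\bar Z(1-Z)\le|Z-\bar Z|$ proves (8).

Consider the last term of (8). By the definition of an active level,

$$\mathbb E[\mathbb 1_{\rm act}(Z-\bar Z)^2]\le\mathbb E[\mathbb 1_{\rm act}Z]\le1/k.$$

By Lemma 4.3(b), its contribution after multiplication by $k$ is $O(\sqrt{kw_jq\Lambda/n}+kw_j\chi)$.

For the other term, condition on $t_{j-1}=t$. For $t<i\le t+n_j$, compute a level $a_i$ and its activity from $(\mu_{j-1},z_i)$. Define $Y_i$ and $Z_i$ as above using $p_i$, and define $\bar Y_i,\bar Z_i,\omega_i$ by conditioning on $\mathcal G_{i-1}$. Set

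$$\xi_i=\omega_i(Y_i-\bar Y_i),\qquad A=\{i:a_i\text{ is active and }h(z_i)\le a_i\}.$$

Swapping $p_i$ with $p_n$ preserves the joint law with $\theta$, the fields $\mathcal G_t$ and $\mathcal G_{i-1}$, and the posterior $\mu_{j-1}$. Also, $t_j+1$ is uniform over these indices $i$. Therefore

$$\mathbb E[\mathbb 1_{\rm act}\,\omega Z(Y-\bar Y)\mid t_{j-1}=t]=\frac1{n_j}\,\mathbb E\sum_{i\in A}\xi_i.$$

Conditionally on $\mathcal G_t$, the levels are fixed and each index belongs to $A$ with probability at most $1/k$. By Lemma 4.1(c), $A$ takes values in a union-closed family of VC dimension at most $d$. The $\xi_i$ are martingale differences bounded by $1$, with conditional variances at most $\omega_i^2\bar Y_i\le q$. Lemma 4.2 thus bounds $k$ times the last display by

$$O\big(J\sqrt{qd/n_j}+J^2d\log(2n)/n_j\big)=O\big(J^{3/2}\sqrt{qd/n}+J^3\chi\big).\qquad∎$$

We can now bound the value of the game, by asking a posterior error probability to halve at each checkpoint.

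**Lemma 4.5.** $v\lesssim\varepsilon$.

*Proof.* The expected loss is affine in the prior, and it is affine and continuous on the compact convex set of rules. By the minimax theorem (Fan, 1953), it suffices to treat each finitely supported prior separately. By exchangeability, it then suffices to give a randomized decision for $p_n$, since averaging it over permutations of the other points gives a rule with the same expected loss.

Let $b=\mathbb P[p_n\in B]$ and $\pi_j=\mu_j\{g:g(z)<s\}$. Accept $p_n$ exactly when $\pi_J\le2^{-J}$.

*Wrong acceptances.* By (F4) and Lemma 4.3(a),

$$d\,\mathbb P[\text{accept},\ p_n\in B\setminus U_h]\le d\,(2^{1-J}b+2\mathbb E\iota_J)\le b/200+6d\chi.\tag{9}$$

*Wrong rejections.* Since $\pi_0\le1$, rejection implies that $\pi_{j-1}\le2^{1-j}$ and $\pi_j>2^{-j}$ for some $j\in[J]$. Hence

$$\mathbb P[\text{reject},\ p_n\in B\cap U_h]\le\sum_{j=1}^J2^j\,\mathbb E\big[\pi_j\,\mathbb 1(\pi_{j-1}\le2^{1-j},\ p_n\in B\cap U_h)\big].\tag{10}$$

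Fix $j$, and let $k=2^{j-1}$ and $M=4800w_j$. For $l\in[M]$, let $a_l$ be the least level with $\mu_{j-1}\{g:g(z)\le a_l\}\ge l/(kM)$. These levels do not depend on $s$.

We define a random set $E\subseteq\mathcal F$. If $\pi_{j-1}>1/k$, let $E=\varnothing$. Otherwise, put $l^*=\lfloor kM\pi_{j-1}\rfloor\le M$.

- If $l^*=0$, let $E=\{g:g(z)<s\}$.
- If $l^*\ge1$, then $a_{l^*}<s$, so this level is active. Let $E=\{g:a_{l^*}<g(z)<s\}$.

In all cases $\mu_{j-1}(E)\le1/(kM)$. The variable inside the $j$-th expectation in (10) is at most

$$\mathbb 1(p_n\in B)\,\mu_j(E)+\sum_{l=1}^M\mathbb 1(a_l\text{ active})\,\mu_j\{g:g(z)\le a_l\}\,\mathbb 1(a_l<s\le h(z)).\tag{11}$$

The set $E$ is determined by $\mu_{j-1}$ and $p_n$. Consequently,

$$\mathbb E[\mathbb 1(p_n\in B)\nu_j(E)]=\mathbb P[p_n\in B,\ h\in E]=\mathbb E[\mathbb 1(p_n\in B)\nu_{j-1}(E)].$$

Applying (F4) at both checkpoints gives

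$$\mathbb E[\mathbb 1(p_n\in B)\mu_j(E)]\le\frac{4b}{kM}+4\mathbb E\iota_{j-1}+2\mathbb E\iota_j.$$

Apply Lemma 4.4 to each summand of (11), and use Lemma 4.3(a) with $w_{j-1}\le4w_j$. The $j$-th term of (10) is then at most $b/(600w_j)+O(w_j\kappa_j)$.

Since $\sum_j1/w_j<3$, the first parts sum to at most $b/200$. For the second parts, use $w_j\le J+1$ on the first two terms of $\kappa_j$ and $w_j\le(J+1-j)^2$ on the last two. This gives

$$\sum_jw_j\kappa_j\lesssim J^{7/2}\sqrt{qd/n}+J^5\chi+\sqrt{2^Jq\Lambda/n}+2^J\chi\lesssim\varepsilon,$$

because $J\lesssim\log(2d)$ and $J^5\lesssim2^J\le800d$. Adding (9), the total cost is at most $b/100+O(\varepsilon)$. The last term of (4) cancels $b/100$. ∎

The last lemma shows that an epoch preserves safety and contracts the excess coverage.

**Lemma 4.6.** *Suppose that an epoch $m<m_T$ starts with $\tau\le\tau^*$, and let $\tau'=\max\{\tau,\hat g\}$ be its output. Conditionally on the past, with probability at least $1-5e^{-\Lambda}$,*

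$$\tau'\le\tau^*\qquad\text{and}\qquad\Delta(\tau')\le\tfrac14\Delta(\tau)+C\varepsilon.$$

*Proof.* For $g\ge\tau$, we have $\max\{s,\tau(z)\}\le g(z)$ if and only if $s\le g(z)$. So the law of the recorded points satisfies Assumption 2.1 with the same $\tau^*$, and it gives the same values of $\Delta(\tau)$ and $\Delta(\tau')$. In this proof, $P$ denotes that law.

Apply (F2) on each of the three samples to the sets

$$U_g\triangle U_{\tau^*},\qquad U_g\setminus U_\tau,\qquad U_{\tau^*}\setminus(U_\tau\cup U_g),\qquad g\in\overline{\mathcal H}.$$

Lemma 4.1(a) and Sauer's lemma give the required bound on traces. The three applications fail with total probability at most $3e^{-\Lambda}$.

*Candidates.* Let $h^\circ=\operatorname{env}(S_1\cap U_{\tau^*})\in\mathcal F$. Then $h^\circ\le\tau^*$ and $\hat P_1(U_{h^\circ}\triangle U_{\tau^*})=0$, so $\Delta(h^\circ)\le C_0\chi$. Thus $h^\circ$ and the image $\tilde P$ of $P$ on $\Omega$ satisfy the first two conditions in (3).

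*Pilot.* Take $g=h^\circ$ in $\Gamma(\tilde h)$ and $g=\tilde h$ in $\Gamma(h^\circ)$, and add. This gives

$$\hat P_2(U_{\tilde h}\triangle U_{h^\circ})\le\Gamma(\tilde h)+\Gamma(h^\circ)\le2\Gamma(h^\circ).$$

For the points of $S_2$, let $\xi_i=q-\mathbb 1(s_i\le\tau^*(z_i))$ and $\Xi=\max_{g\in\mathcal F}\sum_i\operatorname{sgn}_{g,h^\circ}(z_i)\xi_i$. Then

$$\Gamma(h^\circ)\le\Xi/n+\hat P_2(U_{h^\circ}\triangle U_{\tau^*})\le\Xi/n+3C_0\chi.$$

Given $S_1$ and the contexts of $S_2$, the $\xi_i$ are independent and centered, with variance at most $q$. Bound $\Xi$ by two maxima, one for each sign. Apply Lemma 4.2 with $k=1$ to each maximizing set, using Lemma 4.1(c) and the invariance of VC dimension under complements. We obtain $\mathbb E[\Xi\mid S_1]\lesssim\sqrt{qdn}+d\log(2n)$.

By (F3), we have $\Xi/n\lesssim\varepsilon$ except with probability $e^{-\Lambda}$. Then (F2) gives

$$P(U_{\tilde h}\triangle U_{\tau^*})\lesssim\varepsilon,\qquad\hat P_3(B)\le2\Delta(\tau)+O(\varepsilon).\tag{12}$$

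*Labels.* Condition on $S_1$ and $S_2$. The event $\{\mathcal L(\sigma,h^\circ)>v\}$ is invariant under permutations of $S_3$. Suppose its probability were at least $e^{-\Lambda}$. Conditioning $\tilde P^n$ on it would give an exchangeable $Q$ with $\mathrm{KL}(Q\|\tilde P^n)\le\Lambda$ and expected loss greater than $v$. This contradicts (5). So the event has probability less than $e^{-\Lambda}$. Outside it, rounding the $\sigma_i$ at $1/2$ gives

$$|\{i\notin\hat A:p_i\in B\cap U_{h^\circ}\}|+d\,|\{i\in\hat A:p_i\notin U_{h^\circ}\}|\le2n\rho.\tag{13}$$

*Safety.* Since $h^\circ\le\tau^*$, (13) shows that $\tau^*$ belongs to the family in step 7. Hence $\hat g\in\overline{\mathcal H}$, and $\hat g\le\tau^*$ everywhere.

*Contraction.* Let $V=\{i\in\hat A:p_i\in U_{\tau^*}\setminus U_{\hat g}\}$. We show that $|V|\le2rd\le4n\rho$. If $r=0$, then $V$ is empty. Otherwise, for each $i\in V$, choose $h_i$ from the family in step 7 with $p_i\notin U_{h_i}$. Join $i$ to every other $i'\in V$ with $p_{i'}\notin U_{h_i}$. This graph has at most $(r-1)|V|$ edges. By Turán's theorem, it has an independent set of size at least $|V|/(2r-1)$. The corresponding points are distinct and lie in $U_{\tau^*}$, and the $h_i$ are witnesses for them. They form a star, so $|V|\le(2r-1)d$.

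Every point of $S_3$ in $U_{\tau^*}\setminus U_{\tau'}$ lies outside $U_{\tilde h}$, outside $U_{h^\circ}$, or in $B\cap U_{h^\circ}$. The first two cases have empirical mass $O(\varepsilon)$ by (F2). In the third case, its index lies outside $\hat A$ or in $V$, which accounts for mass at most $2\rho+4\rho$. Finally, (12) and Lemma 4.5 give $\rho\le\Delta(\tau)/50+O(\varepsilon)$. One more use of (F2) yields

$$\Delta(\tau')\le12\rho+O(\varepsilon)\le\tfrac14\Delta(\tau)+O(\varepsilon).\qquad∎$$

**Proof of Theorem 3.1.** The initial threshold is safe. By Lemma 4.6, the probability that some epoch is the first to fail is at most $\sum_{m<m_T}\delta2^{m-m_T}\le\delta$. Assume that none fails, so that all thresholds are safe.

Let $\Delta_m$ be the value of $\Delta(\tau)$ during epoch $m$, and let $\varepsilon_m$ be that epoch's value of $\varepsilon$. Put $\Sigma=\sum_{m\le m_T}2^m\Delta_m$. By (1), $R_T\le3K\Sigma$. Since $\Delta_0=q$, Lemma 4.6 gives

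$$\Sigma\le q+\tfrac12\Sigma+2C\sum_{m<m_T}2^m\varepsilon_m.$$

In epoch $m<m_T$ we have $\Lambda\lesssim\log(1/\delta)+m_T-m$. Also, $2^{m_T}\le T$ and $\sum_{i\ge1}2^{-i/2}\sqrt i<\infty$. Therefore

$$\sum_{m<m_T}2^m\varepsilon_m\lesssim\sqrt{qdT\big(\log(1/\delta)+\log^7(2d)\big)}+d^2\log^2T+d\log T\log(1/\delta).$$

This proves the bound on $R_T$. The bound in expectation follows because $R_T\le KT$ always. ∎

If the horizon is unknown, use $\Lambda=\log(5(m+1)(m+2)/\delta)$ in epoch $m$. The failure probabilities again sum to $\delta$. The same computation gives safety at all times, and gives the bound on $R_T$ for all $T\ge2$ at once with $\log(1/\delta)$ replaced by $\log(\log(2T)/\delta)$.

## 5 Proof of Theorem 3.2

Set

$$k=\min\{d,\lfloor T/16\rfloor\},\qquad\gamma=\min\Big\{\frac q2,\ \sqrt{\frac{qk\log(1/\delta)}{24T}}\Big\}.$$

Subsets of stars are stars, so there is a star $\{(z^i,a_i):i\in[k]\}$. Let $h_1,\dots,h_k$ be its witnesses, and choose $h_0\in\mathcal H$ such that $U_{h_0}$ contains it. The contexts $z^i$ are distinct, since the lower of two points over one context cannot have a witness. Put $b_i=h_i(z^i)<a_i$.

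We define laws $P_0,\dots,P_k$, each with a context that is uniform on $\{z^1,\dots,z^k\}$. At $z^i$, the score is a mixture of uniform laws on three intervals: one below all the numbers $h_0(z^i),\dots,h_k(z^i)$, the interval $(b_i,a_i)$, and one above all those numbers.

- Under $P_0$, the weights are $(q-\gamma,\gamma,1-q)$ at every context.
- Under $P_i$, they change to $(q,\gamma,1-q-\gamma)$ at $z^i$ only.

Then $P_i$ satisfies Assumption 2.1 with $\tau^*=h_i$, for every $0\le i\le k$. Bounding KL divergence by chi-squared divergence and using $q\le1/2$,

$$T\,\mathrm{KL}(P_0\|P_i)\le\frac Tk\Big(\frac{\gamma^2}q+\frac{\gamma^2}{1-q-\gamma}\Big)\le\frac{3T\gamma^2}{qk}\le\frac{\log(1/\delta)}8.$$

Let $E_i$ be the event that $z_t=z^i$ and $\tau_t(z^i)>b_i$ for some $t\le T$. Under $P_i$ this is an undercoverage, so $\mathbb P_i[E_i]\le\delta$. Data processing gives

$$\mathbb P_0[E_i]\log(1/\delta)\le T\,\mathrm{KL}(P_0\|P_i)+\log2,$$

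and hence $\mathbb P_0[E_i]\le1/4$.

Let $N_i\sim\mathrm{Bin}(T,1/k)$ be the number of visits to $z^i$. Since $T/k\ge16$,

$$\mathbb E_0[N_i\mathbb 1(E_i)]\le\frac T{4k}+\mathbb E_0\Big(N_i-\frac Tk\Big)_+\le\frac T{4k}+\frac12\sqrt{\frac Tk}\le\frac{3T}{8k}.$$

Now define $N=\frac1k\sum_{t,i}\mathbb 1(\tau_t(z^i)>b_i)$. The context $z_t$ is independent of $\tau_t$, so $\mathbb E_0N\le\sum_i\mathbb E_0[N_i\mathbb 1(E_i)]\le3T/8$. By Markov's inequality, $N\le3T/4$ with probability at least $1/2$.

Under $P_0$, a threshold of at most $b_i$ at $z^i$ has miscoverage at most $q-\gamma$. With probability at least $1/2$, therefore,

$$R_T\ge K\gamma(T-N)\ge K\gamma T/4.$$

If $k=d$, this is the claimed bound. Otherwise $k\ge T/32$, so $\gamma\ge cq$ and the claim again follows. ∎

## 6 Conclusion

Under semi-bandit feedback, conditional coverage at every step is compatible with sublinear regret exactly when the threshold class has a finite one-sided star number $d$. At confidence $1-2/T$, with $\alpha\ge1/2$ and large $T$, the minimax regret is then $\Theta(K\sqrt{(1-\alpha)dT\log T})$. We do not know whether the additive $d^2\log^2T$ term is needed at short horizons, or what the best power of $\log(2d)$ is. It also remains open which classes admit an efficient algorithm with this rate.

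## Impact Statement

Conditional guarantees can protect users whom a single threshold serves poorly. They rely on a correctly specified threshold class, which should be assessed before deployment.
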